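# The Privacy Horizon of Populations in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navigation services adjust their routes in response to published travel times, which in turn depend on each service's private demand. Dong, Krichene, Bayen and Sastry proposed protecting this demand with Gaussian noise, in a model where populations learn by stochastic mirror descent. We ask for how many rounds a demand change of size $c$ remains differentially private. We assume strongly convex $C^2$ mirror maps, a known initial state, demands in a compact interval of positive numbers, and learning rates $\gamma t^{-\alpha}$ with a common exponent $\alpha\in(0,1)$. For fixed privacy parameters and $c\to0$, the worst-case answer has order $(\log 1/c)^{1/(1-2\alpha)}$ if $\alpha<1/2$, and order $c^{-2}$ if $\alpha>1/2$. For $\alpha=1/2$ and noise level $\sigma\ge1$, it lies between two powers of $1/c$ whose exponents have order $1/(1+\gamma^2\sigma^2)$. The negative results hold in a single four-edge game with linear costs and a quartic mirror map. This game refutes the privacy theorem of Dong et al., and for $\alpha\le1/2$ it shows that adding more noise can destroy privacy.

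## I. Introduction

Traffic data now circulates in a loop. An authority publishes travel times, navigation services and fleet operators reroute their vehicles, and the resulting congestion appears in the next publication. An operator may regard its origin-destination demand as confidential, and a natural protection is to perturb the published numbers. The perturbation then enters the loop as well, because the operator reacts to it.

Dong, Krichene, Bayen and Sastry [1] modeled this situation as a routing game. Each population has a private demand and runs stochastic mirror descent on path losses that are published with Gaussian noise of variance $\sigma^2$. Their Theorem 2 asserts that hiding a demand change of size $c$ for $T$ rounds costs $\epsilon=O(cT\log T)$. Privacy would then last for nearly $1/c$ rounds, and sharper composition theorems suggest that it should last for $1/c^2$ rounds.

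We determine how far this guarantee can be improved, and where it must be weakened. Call the number of rounds for which $(\epsilon,\delta)$-differential privacy holds the *privacy horizon*. Suppose the mirror maps are $C^2$ and strongly convex, the initial state is known, demands are bounded and bounded away from zero, and the learning rates are $\eta_t=\gamma t^{-\alpha}$. As $c\to0$ with everything else fixed, we prove the following bounds.

| Exponent | Horizon in every game | Horizon in one four-edge game |
|---|---|---|
| $0<\alpha<\frac12$ | $\Omega\big((\log\frac1c)^{1/(1-2\alpha)}\big)$ | $O\big((\log\frac1c)^{1/(1-2\alpha)}\big)$ |
| $\alpha=\frac12$ | $\Omega\big(c^{-1/(1/2+C\gamma^2(1+\sigma^2))}\big)$ | $O\big(c^{-1/\max(1/2,\,\kappa\gamma^2\sigma^2)}\big)$ |
| $\frac12<\alpha<1$ | $\Omega(c^{-2})$ | $O(c^{-2})$ |

Here $C$ depends on the game and the mirror maps, and $\kappa>0$ is an absolute constant. The four-edge game satisfies all the assumptions of [1], so Theorem 2 of [1] is false as stated. Its proof compares two updates that start from the same state. That state is not published, and it already depends on the demand.

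The noise is what makes this dependence grow. In our example the edge flows converge to their unique equilibrium, but the noise keeps moving the route shares along a segment of equilibria. Each trip back and forth along the segment multiplies their sensitivity to the demand by a constant factor. For $\alpha\le1/2$, an observer therefore learns on the order of $\sigma^2\sum_{t\le T}\eta_t^2$ digits of the demand.

Section II reviews related work and the facts about privacy that we need, and Section III describes the game. Section IV analyzes the sensitivity of the whole learning trajectory, from which Section V derives the general guarantee. Section VI constructs the example, and Section VII concludes.

## II. Differential privacy

### A. Previous work

We use the model of [1], whose convergence theory comes from [2]. See [3] for background on differential privacy.

Private equilibrium computation by noisy learning was studied in [4], and private routing in [5], [6]. In [4], each player has little influence on the others whatever action she takes. In [1], a population has large influence and only the change in its demand is small, so privacy depends on the stability of its learning rule. Liu, Farina and Ozdaglar [7] avoid the divergence of adjacent runs in polymatrix games by restarting each update from a released noisy strategy. The dynamics of [1] have no such restart.

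Asi et al. [8] showed that a mirror descent step can expand distances. The closest result to our example is that of Vansover-Hager et al. [9], who show that mirror descent can amplify an initial perturbation exponentially. Their well-conditioned instance is chosen in terms of the perturbation size, the step size and the horizon, and its two runs evaluate the gradient of a nonlinear objective at different points. In our question both runs receive the *same* published vectors, so that mechanism is unavailable. Their instance with linear losses relies on the unbounded Hessian of the entropy. Our example is one fixed game with a bounded Hessian, in which the amplification is driven by Gaussian noise and can be exploited by an observer.

Several of our ingredients have antecedents. Lemma 2 is a discrete form of the known Lipschitz property of reflection in a polyhedron [10], [11], and its Lyapunov function is borrowed from that literature. Proposition 1 adapts the idea that gradient curves of convex functions are self-contracted [12]. Reflected processes driven by common noise are studied in [13]. The use of feedback to estimate a parameter with exponential accuracy through Gaussian noise goes back to Schalkwijk and Kailath [14].

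### B. Theory

Let $\Theta$ be a parameter set with a symmetric adjacency relation. Let $P_\theta^T$ be the law of the first $T$ observations when the parameter is $\theta$. We write $P_\theta$ when $T$ is clear.

**Definition 1.** *Differential privacy:* The first $T$ observations are $(\epsilon,\delta)$-differentially private if $P^T_\theta(B)\le e^\epsilon P^T_{\theta'}(B)+\delta$ for all adjacent $\theta,\theta'$ and all measurable $B$.

**Definition 2.** *Privacy horizon:* For fixed $\epsilon>0$ and $\delta\in(0,1)$, the horizon $T^*$ is the supremum of those $T$ for which Definition 1 holds.

Privacy for $T$ observations implies privacy for fewer. It holds if the total variation distance $\mathrm{TV}(P_\theta,P_{\theta'})$ is at most $\delta$ for all adjacent pairs. It fails if some test distinguishes an adjacent pair with both error probabilities below $(1-\delta)/(1+e^\epsilon)$.

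Our sensitivity bound will be random, so we need the following form of composition.

**Lemma 1.** Let $P,P'$ be laws of $(Y_1,\dots,Y_T)$. Suppose that, given the past, $Y_t$ is Gaussian with covariance $\sigma^2I$, with mean $M_t$ under $P$ and $M_t'$ under $P'$. Here $M_t,M_t'$ are functions of $Y_1,\dots,Y_{t-1}$. Then for every $\Delta>0$,
$$\mathrm{TV}(P,P')\le\frac{\Delta\sqrt T}{2\sigma}+P\Big(\max_{t\le T}\|M_t-M_t'\|>\Delta\Big).$$

*Proof.* Define a third law $P''$ by using the mean $M_t'$ when $\|M_t-M_t'\|\le\Delta$, and $M_t$ otherwise. The chain rule gives $\mathrm{KL}(P\|P'')\le T\Delta^2/(2\sigma^2)$. By Pinsker's inequality, $\mathrm{TV}(P,P'')\le\Delta\sqrt T/(2\sigma)$.

The densities $p'$ and $p''$ agree on $G=\{\max_t\|M_t-M_t'\|\le\Delta\}$. Hence
$$1-\mathrm{TV}(P,P')\ge\int_G\min(p,p'')\ge1-\mathrm{TV}(P,P'')-P(G^c).\qquad\blacksquare$$

## III. The routing game

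The game consists of:

- a directed graph with non-decreasing Lipschitz edge costs $c_e:\mathbb R_+\to\mathbb R_+$;
- origin-destination pairs $i=1,\dots,I$, with sets of simple paths $\mathcal P_i$;
- populations $k=1,\dots,K$, where population $k$ has private demand $(\theta_k)_i$ for pair $i$.

**Assumption 1.** All demands lie in a known interval $[\theta_{\min},\theta_{\max}]$ with $\theta_{\min}>0$.

**Definition 3.** Two demand profiles are *adjacent* if they differ for only one population $k$, and $\|\theta_k-\theta_k'\|_\infty\le c$. We write $T^*(c)$ for the resulting horizon.

Population $k$ chooses route shares $x_k\in X=\Delta^{\mathcal P_1}\times\dots\times\Delta^{\mathcal P_I}$, a product of probability simplices. The joint state $x=(x_1,\dots,x_K)$ determines edge flows and path losses:
$$\phi_e=\sum_{k,i}(\theta_k)_i\sum_{p\in\mathcal P_i:\,e\in p}(x_k)_p,\qquad \ell_p(x;\theta)=\sum_{e\in p}c_e(\phi_e).$$
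The map $(x,\theta)\mapsto\ell(x;\theta)$ is Lipschitz. We write $\theta_k\odot\ell$ for the vector obtained by multiplying block $\mathcal P_i$ of $\ell$ by $(\theta_k)_i$.

### A. Equilibria and the potential function

The Nash equilibria are the minimizers of the Rosenthal potential
$$f(x)=\sum_e\int_0^{\phi_e}c_e(u)\,du.$$
This function is convex, and $\nabla_{x_k}f=\theta_k\odot\ell(x;\theta)$.

## IV. Stochastic mirror descent dynamics and their sensitivity

### A. Online learning model

The initial state $x^1$ is fixed and known. In round $t\ge1$, the vector
$$\hat\ell^t=\ell(x^t;\theta)+Z^t$$
is published, where the $Z^t$ are independent $N(0,\sigma^2I)$ vectors. Each population then updates by
$$x_k^{t+1}=\arg\min_{z\in X}\ \eta_t\langle\theta_k\odot\hat\ell^t,z\rangle+D_{\psi_k}(z,x_k^t),\tag{1}$$
where $D_\psi(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle$.

Norms are Euclidean unless marked otherwise. Derivatives of $\psi_k$ are taken in the linear space $\mathcal V$ parallel to $X$.

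**Assumption 2.** Each mirror map $\psi_k$ is $C^2$ on a neighborhood of $X$, and $\mu I\preceq\nabla^2\psi_k\preceq LI$ on $X$, with $\mu>0$.

**Assumption 3.** The learning rates are $\eta_t=\gamma t^{-\alpha}$, with $\gamma>0$ and $\alpha\in(0,1)$.

Rates that differ between populations by constant factors are covered by rescaling the $\psi_k$. We set
$$Q_T=\sum_{t=1}^T\eta_t^2.$$
In this section and the next, constants may depend on the game, the demand interval and the mirror maps. They do not depend on $\theta,c,\sigma,\gamma,\alpha,\delta$ or $T$.

We use the standard mirror descent inequality [15, Lemma 2.1]. If $\psi$ is $\mu$-strongly convex and $x^+$ minimizes $\eta\langle g,\cdot\rangle+D_\psi(\cdot,x)$ over a compact convex set, then every $z$ in that set satisfies
$$D_\psi(z,x^+)\le D_\psi(z,x)+\eta\langle g,z-x\rangle+\frac{\eta^2\|g\|^2}{2\mu}.\tag{2}$$

Given the published vectors, anyone can run (1) with a candidate demand $\theta'$. We call the resulting sequence $x^t(\theta')$ the *replay* of $\theta'$. The replay of the true demand is the true trajectory.

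### B. Bounds on the movement of the trajectory

Fix $r>0$ and divide time into *epochs*. The first epoch starts at time 1. If an epoch starts at time $\tau$, the next one starts at the first $t>\tau$ with $\|x^t-x^\tau\|>r$. Let $N_T$ be the number of epochs that have started by time $T$.

**Proposition 1.** For every $r>0$ there is a constant $C_1$ such that, for all $\theta$, $T$ and $\delta\in(0,1)$,
$$P_\theta\Big(N_T>C_1\big[(1+\sigma^2)Q_T+\ln(2/\delta)\big]\Big)\le\delta/2.$$

*Proof.* The joint state follows mirror descent on $X^K$, with divergence $D=\sum_kD_{\psi_k}$ and input $g^t=\nabla f(x^t)+\zeta^t$, where $\zeta^t=(\theta_k\odot Z^t)_k$. For $\tau\le t$, define
$$Y(\tau,t)=\Big\|\sum_{j=\tau}^{t-1}\eta_j\zeta^j\Big\|^2+\Big(\sum_{j=\tau}^{t-1}\eta_j\langle\zeta^j,x^j\rangle\Big)^2+\sum_{j=\tau}^{t-1}\eta_j^2\|g^j\|^2.$$
Let $\nu\in(0,1)$ be a constant chosen below. Divide time a second way, into *stretches*. The first starts at time 1. If a stretch starts at $\tau$, the next starts at the first $t$ with $Y(\tau,t)\ge\nu^2$.

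*Each stretch contains a bounded number of epoch starts.* Let $t_1\le t_2$ lie in one stretch, and suppose $z\in X^K$ satisfies $f(z)\le f(x^j)$ for $t_1\le j<t_2$. Sum (2) over these $j$. By convexity, the terms $\langle\nabla f(x^j),z-x^j\rangle$ are non-positive. The other terms total at most $2\nu\|z\|+2\nu+\nu^2/(2\mu)$. Since $\frac\mu2\|z-x\|^2\le D(z,x)\le\frac L2\|z-x\|^2$, we obtain
$$\|x^{t_2}-z\|\le C'\big(\|x^{t_1}-z\|+\sqrt\nu\big),\tag{3}$$
with $C'$ independent of $\nu$.

Suppose now that $\|x^{t_1}-x^{t_2}\|\le\sqrt\nu$. Let $z=x^{j^*}$ minimize $f$ among $x^{t_1},\dots,x^{t_2}$. Applying (3) on $[j^*,t_2]$ gives $\|x^{t_2}-z\|\le C'\sqrt\nu$, so $\|x^{t_1}-z\|\le(C'+1)\sqrt\nu$. Applying (3) on $[t_1,j]$ then gives $\|x^j-x^{t_1}\|\le C''\sqrt\nu$ for every $j\in[t_1,t_2]$, with $C''$ independent of $\nu$.

Choose $\nu$ so that $C''\sqrt\nu\le r$. Then the states at any two epoch starts in one stretch are more than $\sqrt\nu$ apart. Their number is at most a packing number of the compact set $X^K$.

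*There are few stretches.* Let $\tau(t)$ be the start of the stretch containing $t$, and let $S_t$ be the number of earlier stretches. Set
$$U_t=2^{S_t}\big(1+Y(\tau(t),t)/\nu^2\big).$$
Whether or not a new stretch starts at $t+1$, we have $U_{t+1}\le2^{S_t}(1+Y(\tau(t),t+1)/\nu^2)$. Given the first $t-1$ publications, $\zeta^t$ has mean zero. The conditional mean of $Y(\tau(t),t+1)-Y(\tau(t),t)$ is therefore $O((1+\sigma^2)\eta_t^2)$.

It follows that, for some constant $C_0$,
$$\mathbb EU_{t+1}\le\big(1+C_0(1+\sigma^2)\eta_t^2\big)\,\mathbb EU_t.$$
Since $U_1=1$, we get $\mathbb E\,2^{S_T}\le\exp(C_0(1+\sigma^2)Q_T)$. Markov's inequality and the bound $N_T=O(S_T+1)$ finish the proof. $\blacksquare$

### C. Sensitivity analysis of the whole trajectory

Within an epoch, the Hessian of the mirror map is nearly constant. We first treat the case where it is exactly constant.

**Lemma 2.** Fix finitely many vectors $n_p\in\mathcal V$. There is a constant $B\ge1$ with the following property. Let $H$ be symmetric with $\mu I\preceq H\preceq LI$, and let $d^j,u^j\in\mathcal V$ satisfy, for $1\le j\le t$,
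$$d^j-d^{j-1}=\sum_pb_p^jn_p,\qquad b_p^j\langle n_p,u^j\rangle\le0\ \text{ for all }p.\tag{4}$$
Then $\|d^t\|\le B\big(\|d^0\|+\max_{1\le j\le t}\|Hu^j-d^j\|\big)$.

*Proof.* Use the inner product $(v,v')=\langle v,H^{-1}v'\rangle$, with norm $|\cdot|$. This norm is equivalent to $\|\cdot\|$ uniformly in $H$. Discard any zero $n_p$ and normalize the others so that $|n_p|=1$. By scaling, it suffices to show that $|d^t|^2\le|d^0|^2+O(1)$ whenever $|Hu^j-d^j|\le1$ for all $j$.

Let $U$ range over the subspaces spanned by subsets of the $n_p$, including $\{0\}$. Let $\pi_U$ be the projection onto the orthogonal complement of $U$. There is a $\kappa_0>0$, independent of $H$, such that $|\pi_Un_p|\ge\kappa_0$ whenever $n_p\notin U$. Define
$$A_0=0,\qquad A_{m+1}=A_m+\frac{(\sqrt{A_m}+2)^2}{\kappa_0^2},\qquad W(d)=\max_U\big(|\pi_Ud|^2+A_{\dim U}\big).$$

Let $U$, of dimension $m$, attain the maximum at $d=d^j$. Comparison with $\{0\}$ gives $|d-\pi_Ud|\le\sqrt{A_m}$. For $n_p\notin U$, comparison with $U+\mathbb Rn_p$ gives
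$$\frac{(\pi_Ud,n_p)^2}{|\pi_Un_p|^2}\ge A_{m+1}-A_m,$$
so $|(\pi_Ud,n_p)|\ge\sqrt{A_m}+2$.

The number $\langle n_p,u^j\rangle=(n_p,Hu^j)$ differs from $(n_p,\pi_Ud)$ by at most $\sqrt{A_m}+1$. The two are therefore nonzero and have the same sign, and (4) gives $b_p^j(n_p,\pi_Ud)\le0$. This inequality is trivial when $n_p\in U$.

Summing over $p$ gives $(\pi_Ud^j,d^j-d^{j-1})\le0$, and hence $|\pi_Ud^j|\le|\pi_Ud^{j-1}|$. Thus $W(d^j)\le W(d^{j-1})$, and
$$|d^t|^2\le W(d^0)\le|d^0|^2+A_{\dim\mathcal V}.\qquad\blacksquare$$

The sensitivity can consequently grow by only a constant factor per epoch.

**Proposition 2.** *Sensitivity of the losses:* There are constants $r>0$ and $C_2>1$ such that, for all adjacent $\theta,\theta'$, every sequence of published vectors, and all $t\le T$,
$$\|\ell(x^t(\theta);\theta)-\ell(x^t(\theta');\theta')\|\le c\,C_2^{N_T}.$$
Here $N_T$ counts the epochs of the replay of $\theta$.

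*Proof.* The replays differ only for the population $k$ whose demand changes. Write $\psi=\psi_k$, let $x^t$ and $\tilde x^t$ be its two replays, and put $u^t=\tilde x^t-x^t$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The optimality conditions for (1) are
$$\nabla\psi(x^{t+1})-\nabla\psi(x^t)=\Pi\big(\lambda^{t+1}-\eta_t\,\theta_k\odot\hat\ell^t\big),$$
with $\lambda^{t+1}\ge0$ and $\lambda_p^{t+1}x_p^{t+1}=0$. Let $\tilde\lambda^{t+1}$ be the corresponding multipliers for $\tilde x^{t+1}$.

Let $R$ be the diagonal operator that multiplies block $i$ by $(\theta_k')_i/(\theta_k)_i$. It commutes with $\Pi$. Define $d^0=0$ and, for $t\ge1$,
$$d^t=\nabla\psi(\tilde x^t)-\nabla\psi(x^1)-R\big(\nabla\psi(x^t)-\nabla\psi(x^1)\big).$$
The published vectors cancel from the increments. With $\lambda^1=\tilde\lambda^1=0$, we get $d^t-d^{t-1}=\Pi(\tilde\lambda^t-R\lambda^t)$. Moreover,
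$$(\tilde\lambda_p^t-R_{pp}\lambda_p^t)\,u_p^t=-\tilde\lambda_p^tx_p^t-R_{pp}\lambda_p^t\tilde x_p^t\le0.$$
So (4) holds, with $n_p$ the projection of the $p$-th coordinate vector. Let $B$ be the constant from Lemma 2.

We also have $\nabla\psi(\tilde x^t)-\nabla\psi(x^t)=d^t+v^t$, where
$$\|v^t\|\le\bar v:=cL\operatorname{diam}(X)/\theta_{\min}.$$
Strong convexity and (4) give $\mu\|u^t\|^2\le\langle d^t+v^t,u^t\rangle\le\langle d^{t-1}+v^t,u^t\rangle$. Therefore
$$\mu\|u^t\|\le\min\big(\|d^t\|,\|d^{t-1}\|\big)+\bar v.\tag{5}$$

Choose $r$ so that every $\nabla^2\psi_k$ varies by at most $\mu/(2B)$ over distances up to $2r$. Suppose first that $(4B)^{N_T}\bar v\le\mu r$. With $N_0=0$, we show by induction that
$$\|d^t\|+\bar v\le(4B)^{N_t}\bar v\qquad(0\le t\le T).\tag{6}$$

The case $t=0$ is immediate. Assume (6) holds before time $t$. Let $\tau$ be the start of the epoch containing $t$, and let $H=\nabla^2\psi(x^\tau)$. For $\tau\le j\le t$, inequality (5) gives $\|u^j\|\le r$. The segment from $x^j$ to $\tilde x^j$ thus lies within $2r$ of $x^\tau$, and
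$$\|Hu^j-d^j\|\le\frac{\mu\|u^j\|}{2B}+\bar v\le\frac{\|d^j\|+\bar v}{2B}+\bar v.$$
Let $M=\max_{\tau\le j\le t}\|d^j\|$. Lemma 2, started at time $\tau-1$, yields
$$M\le B\|d^{\tau-1}\|+\tfrac12(M+\bar v)+B\bar v.$$
Hence $M+\bar v\le4B(\|d^{\tau-1}\|+\bar v)$. Since $N_{\tau-1}=N_t-1$, this proves (6), and (5) gives $\|u^t\|\le(4B)^{N_T}\bar v/\mu$.

If instead $(4B)^{N_T}\bar v>\mu r$, then $\|u^t\|\le\operatorname{diam}(X)\,(4B)^{N_T}\bar v/(\mu r)$. In both cases $\|u^t\|=O(c\,(4B)^{N_T})$. The claim follows because $\ell$ is Lipschitz and $N_T\ge1$. $\blacksquare$

## V. Differential privacy of the routing game

Combining the two propositions gives a guarantee that accounts for the hidden state.

**Theorem 1.** Under Assumptions 1–3, there is a constant $C$ such that, for every $\delta\in(0,1)$, the mapping $\theta\mapsto(\hat\ell^1,\dots,\hat\ell^T)$ is $(0,\delta)$-differentially private whenever
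$$c\le\frac{\sigma}{\sqrt T}\Big(\frac\delta2\Big)^{C}\exp\big(-C(1+\sigma^2)Q_T\big).$$

*Proof.* Under $P_\theta$, the conditional mean of $\hat\ell^t$ is $\ell(x^t(\theta);\theta)$, and likewise under $P_{\theta'}$. Take $r$ from Proposition 2 and set $C=1+C_1\ln C_2$. By Propositions 1 and 2, with $P_\theta$-probability at least $1-\delta/2$, the two means differ in every round by at most
$$c\,(2/\delta)^{C-1}e^{(C-1)(1+\sigma^2)Q_T}\le\delta\sigma/\sqrt T.$$
Lemma 1 with $\Delta=\delta\sigma/\sqrt T$ gives $\mathrm{TV}(P_\theta,P_{\theta'})\le\delta$. $\blacksquare$

The model of [1] also allows a different exponent $\alpha_k$ for each population. Proposition 2 still holds in that case, but our proof of Proposition 1 does not apply. One can use instead that a step of population $k$ has length at most its learning rate times $\theta_{\max}\|\hat\ell^t\|/\mu$, and that each completed epoch requires total length at least $r$. For fixed noise and rates, this gives $\mathbb EN_T=O(T^{1-\min_k\alpha_k})$. Markov's inequality and Lemma 1 then give a horizon of $\Omega((\log1/c)^{1/(1-\min_k\alpha_k)})$. We do not claim that this bound is sharp.

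## VI. A worst-case example

We now show that the exponential dependence on $\sigma^2Q_T$ in Theorem 1 is necessary.

### A. The network and the mirror map

Two origins are each joined by one edge to a common junction, and these two edges have cost $u\mapsto u$. Two parallel roads lead from the junction to the destination. The upper road has cost $11u/20$ and the lower road has cost $9u/20$. One road can be subdivided if a simple graph is preferred.

There is one population, with demands in $[1,2]^2$. We only need demands of the form $(\theta,\theta)$, which we identify with the scalar $\theta\in[1,2]$. For $c\le1$, the values $1$ and $1+c$ are adjacent.

Let $x_i$ be the share of pair $i$ that uses the upper road. We identify $X$ with $[0,1]^2$ and write $s=x_1+x_2$. For pair $i$, the published loss of the upper path minus that of the lower path is
$$h_i^t=\theta(s^t-0.9)+\xi_i^t,$$
where the $\xi_i^t$ are independent $N(0,2\sigma^2)$. The equilibria form the segment $s=0.9$, and they all have the same edge flows. The replay of $a\in[1,2]$ is
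$$x^{t+1}(a)=\arg\min_{z\in[0,1]^2}\ a\eta_t\langle h^t,z\rangle+D_\psi(z,x^t(a)).$$

The mirror map is the quartic polynomial
$$\psi(x)=\tfrac12s^2-\beta\,x_1x_2\,q(s),\qquad q(s)=(5-2s)^2,$$
where $\beta>0$ is a sufficiently small absolute constant. In the coordinates $s$ and $v=x_1-x_2$, we have $\psi_{ss}=1+O(\beta)$, $\psi_{sv}=O(\beta)$, and $\psi_{vv}=\beta q/2\ge\beta/2$ on the square. The Hessian is thus positive definite for small $\beta$. Our assumptions hold, and so do Assumptions 1–5 of [1].

Put $y=\nabla\psi(x)$, $w_i=3-y_i$ and $\rho=1/200$. Then
$$y_2=s-\beta x_1\big(q(s)+x_2q'(s)\big),\qquad w_1-w_2=\beta q(s)(s-2x_1).\tag{7}$$
We take $\beta$ small enough that $|y_i-s|\le\rho/10$ and all entries of $\nabla^2\psi$ are positive. Each $w_i$ is then decreasing in both coordinates and takes values in $[0.9,3]$.

We will also use $\varphi(u)=uq(u)$, which satisfies
$$\varphi'(u)=(5-2u)(5-6u),\qquad \varphi(u)+(3-u)\varphi'(u)=(5-2u)(4u^2-18u+15).\tag{8}$$
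The second expression is at least $3$ on $[0,1]$.

The reason for this choice of $\psi$ is as follows. On the side $x_1=0$ we have $y_1=y_2-\beta\varphi(y_2)$, a curve whose slope exceeds 1 near the equilibrium. Projection onto that side converts a discrepancy in $y_2$ into a larger discrepancy in $y_1$. Projection onto the side $x_2=0$ converts it back and enlarges it again.

### B. Comparison of two replays

We first show that the discrepancy between two replays never changes sign, even during the large early steps.

**Lemma 3.** For small $\beta$, there are positive non-decreasing functions $G_0,G_1$ on $[0.9,3]$ such that:

1. $G_j(v)/v$ is non-increasing for $j=0,1$;
2. $G_1(w_2)\le w_1\le G_0(w_2)$ on the square, and $w_1=G_j(w_2)$ when $x_1=j$;
3. $G_0(3-u)=3-u+\beta\varphi(u)$ for $u\in[0,1]$.

*Proof.* Regard $y_2$ as a polynomial in $(x_1,s)\in[0,1]\times[-1,3]$. It converges to $s$ in $C^1$ as $\beta\to0$. For small $\beta$ and $(x_1,u)\in[0,1]\times[0,2.1]$, the equation $y_2=u$ therefore has a unique solution $s=S(x_1,u)$ in $[-1,3]$. Moreover, $S\to u$ in $C^1$, and $S(0,u)=u$.

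By (7), $w_1=w_2+\beta\Gamma(x_1,y_2)$, where $\Gamma=q(S)(S-2x_1)$. The function $\Gamma$ converges to $q(u)(u-2x_1)$ in $C^1$. Since $q\ge0.64$ on $[0,2.1]$, it is decreasing in $x_1$ for small $\beta$. Also $\Gamma(0,u)=\varphi(u)\le\varphi(\min(u,1))$, by (8). Define
$$G_0(3-u)=3-u+\beta\varphi(\min(u,1)),\qquad G_1(3-u)=3-u+\beta\Gamma(1,u).$$
These functions are positive and non-decreasing for small $\beta$. Properties 2 and 3 follow, since $y_2=x_2\le1$ when $x_1=0$.

Property 1 says that $\varphi(\min(u,1))/(3-u)$ and $\Gamma(1,u)/(3-u)$ are non-decreasing in $u$. For the first, this follows from (8) on $[0,1]$ and is clear beyond 1. The derivative of the second, multiplied by $(3-u)^2$, converges uniformly to
$$(5-2u)\big[5-2u+4(2-u)(3-u)\big],$$
which is at least $0.32$ on $[0,2.1]$. $\blacksquare$

By symmetry, the lemma also holds with the two coordinates exchanged.

Fix $1\le a<b\le2$. Quantities without a tilde refer to the replay of $a$, and those with a tilde to the replay of $b$. The optimality conditions give
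$$\frac{w^{t+1}-w^t}{a}=\eta_th^t-\frac{\lambda^{t+1}}a,\tag{9}$$
where $\lambda_i^t>0$ only if $x_i^t=0$, and $\lambda_i^t<0$ only if $x_i^t=1$. The same holds for $b$. Define
$$d^t=\frac{w^t}a-\frac{\tilde w^t}b.$$
Subtracting the two versions of (9) shows that
$$d_i^t<d_i^{t-1}\quad\Longrightarrow\quad x_i^t=0\ \text{ or }\ \tilde x_i^t=1.\tag{10}$$

**Lemma 4.** For every sequence of published vectors, $d^t\ge0$ for all $t$.

*Proof.* The claim holds at $t=1$, because $w^1=\tilde w^1>0$. Assume it holds at $t-1$, and omit the superscript $t$. If neither coordinate of $d$ decreases, there is nothing to prove. If both decrease, (10) gives $x\le\tilde x$ coordinatewise. Then $w\ge\tilde w>0$, so $d\ge0$.

Suppose only $d_1$ decreases, the other case being symmetric. Then $\tilde w_2\le(b/a)w_2$. It follows that
$$G_j(\tilde w_2)\le(b/a)\,G_j(w_2)\qquad(j=0,1).$$
Indeed, use the monotonicity of $G_j$ if $\tilde w_2\le w_2$, and property 1 otherwise. If $x_1=0$, then $\tilde w_1\le G_0(\tilde w_2)\le(b/a)w_1$. If $\tilde x_1=1$, then $\tilde w_1=G_1(\tilde w_2)\le(b/a)w_1$. By (10), one of these cases occurs. $\blacksquare$

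Next we show that the discrepancy grows. Set
$$\omega=\frac1a-\frac1b,\qquad e_i^t=d_i^t+\omega,\qquad m_t=\min(e_1^t,e_2^t,\rho),\qquad\Lambda=1+0.3\beta.$$
Note that $(b-a)/4\le\omega\le b-a$, and that $e_i^t\ge\omega$ by Lemma 4. Call a time $t$ *settled* if the true trajectory satisfies $|s^t(\theta)-0.9|\le\rho/10$. Finally, let
$$\Xi(t,t')=\sum_{j=t}^{t'-1}\eta_j(h_1^j-h_2^j)=\sum_{j=t}^{t'-1}\eta_j(\xi_1^j-\xi_2^j).$$

**Lemma 5.** Suppose one of $a,b$ is the true demand.

1. If $t\ge2$ is settled, then $m_t\ge m_{t-1}$.
2. Let $t<t'<t''$, with all times in $[t,t'']$ settled. If $\Xi(t,t')\ge1$ and $\Xi(t',t'')\le-1$, then $m_{t''}\ge\min(\Lambda m_t,\rho)$.
3. If $b-a\le\rho/8$ and $m_t=\rho$, then $\tilde s^t-s^t\ge0.3\rho$.

*Proof.* The definitions give
$$\tilde y_i-y_i=b\big(e_i-(1+w_i)\omega\big).\tag{11}$$
Under the hypotheses of part 3, the right side is at least $\rho-4\omega\ge\rho/2$. Since $|y_i-s|\le\rho/10$ on the square, part 3 follows.

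Now consider a settled time with $m_t<\rho$. By (11), $|\tilde y_i-y_i|\le6e_i$, which is below $6\rho$ for some $i$. Hence $s$, $\tilde s$ and all coordinates of $y,\tilde y$ lie within $6.4\rho$ of $0.9$, and so in $J=[0.85,0.95]$. In particular, no coordinate of $x$ or $\tilde x$ equals 1.

Suppose in addition that $x_1=0$. Let $F(z,\tau)=\tau\varphi(3-z/\tau)$. Properties 2 and 3 of Lemma 3 give
$$d_1-d_2\ge\beta\Big[F\Big(\frac{w_2}a,\frac1a\Big)-F\Big(\frac{\tilde w_2}b,\frac1b\Big)\Big].$$
The two arguments of $F$ differ by $(d_2,\omega)\ge0$. On the segment joining them, $u=3-z/\tau$ stays in $J$. There, by (8),
$$F_z=-\varphi'(u)\ge0.3,\qquad F_\tau=\varphi(u)+(3-u)\varphi'(u)\ge3.$$
Thus $d_1-d_2\ge0.3\beta e_2$, that is, $e_1\ge\Lambda e_2$. Using symmetry and (10), we conclude that at every settled time $t\ge2$,
$$e_i^t<\rho\ \text{ and }\ \big(x_i^t=0\text{ or }e_i^t<e_i^{t-1}\big)\quad\Longrightarrow\quad e_i^t\ge\Lambda m_t.\tag{12}$$

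For part 1, suppose $m_t<m_{t-1}$. Then $m_t=e_i^t$ for a coordinate $i$ to which (12) applies. This gives $m_t\ge\Lambda m_t$, which is impossible because $m_t>0$.

For part 2, we may assume $m_{t''}<\rho$. By part 1, $m_j<\rho$ throughout $[t,t'']$. No coordinate of $x^j$ then equals 1, so $\lambda^j\ge0$ for $t<j\le t''$.

By (9), the change in $(w_1-w_2)/a$ from time $t$ to time $t'$ equals
$$\Xi(t,t')-\frac1a\sum_{j=t+1}^{t'}(\lambda_1^j-\lambda_2^j).$$
This change is at most $2\rho/5<1$ in absolute value. So $\lambda_1^j>0$, and hence $x_1^j=0$, for some $j\in(t,t']$. In the same way, $x_2^j=0$ for some $j\in(t',t'']$.

Choose $i$ with $e_i^{t''}=m_{t''}$. Let $j$ be the last time in $(t,t'']$ at which $x_i^j=0$ or $e_i^j<e_i^{j-1}$. Then $e_i^j\le e_i^{t''}<\rho$, and (12) gives
$$m_{t''}\ge e_i^j\ge\Lambda m_j\ge\Lambda m_t.\qquad\blacksquare$$

### C. Recovering the demand

Congestion steers the true trajectory toward equilibrium. The observer will use this to distinguish it from the other replays.

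**Lemma 6.** Fix $\alpha,\gamma,\sigma$. The probability that all times $t\ge t_0$ are settled tends to 1 as $t_0\to\infty$, uniformly in $\theta\in[1,2]$ and $x^1$.

*Proof.* In this proof $x^t$ is the true trajectory, and $\mu,L$ bound the Hessian of $\psi$ on the square. Let $V_t=\min_zD_\psi(z,x^t)$, where $z$ ranges over the equilibrium segment. Let $z^t$ be the minimizer with the smallest first coordinate. Moving $x^t$ toward $(0,0)$ or $(1,1)$ reaches the segment within distance $|s^t-0.9|$. Hence
$$\tfrac\mu4(s^t-0.9)^2\le V_t\le\tfrac L2(s^t-0.9)^2.$$
Applying (2) with $z=z^t$ gives
$$V_{t+1}\le(1-2\eta_t/L)V_t+\eta_t\chi_t+(2/\mu)\,\eta_t^2\|h^t\|^2.$$
Here $\chi_t=\theta\langle\xi^t,z^t-x^t\rangle$ is conditionally a centered Gaussian with variance at most $16\sigma^2$.

Let $t$ be large and $t_1=\lceil t/2\rceil$. For $t_1\le j<t$, put $p_j=\eta_j\prod_{l=j+1}^{t-1}(1-2\eta_l/L)$. Then $0\le p_j\le\eta_{t_1}$ and $\sum_jp_j\le L/2$. Iterating from $t_1$ gives
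$$V_t\le V_{t_1}e^{-(2/L)\sum_j\eta_j}+\sum_jp_j\chi_j+\frac L\mu\,\eta_{t_1}\max_j\|h^j\|^2.$$

The first term tends to zero uniformly. The second is sub-Gaussian with variance parameter at most $8\sigma^2L\eta_{t_1}$. In the third, $\|h^j\|\le4+\|\xi^j\|$. So $V_t$ exceeds $\mu\rho^2/400$ with probability at most $t\exp(-\Omega(t^\alpha))$, uniformly in $\theta$ and $x^1$. These probabilities are summable. $\blacksquare$

**Theorem 2.** There is an absolute constant $\kappa>0$ with the following property. In this game, for all $\alpha\in(0,1/2]$ and $\gamma,\sigma>0$, there are estimators $\hat\theta_T$, computed from $x^1$ and $\hat\ell^1,\dots,\hat\ell^T$, such that
$$P_\theta\Big(|\hat\theta_T-\theta|>e^{-\kappa\sigma^2Q_T}\Big)\longrightarrow0\qquad(T\to\infty),$$
uniformly in $\theta\in[1,2]$ and $x^1$.

*Proof.* The upper and lower path losses of pair 1 satisfy $9\ell_{\rm up}+11\ell_{\rm lo}=29.9\,\theta$ in every state. The preliminary estimator
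$$\bar\theta_T=\frac1{29.9\,T}\sum_{t=1}^T\big(9\hat\ell^t_{\rm up}+11\hat\ell^t_{\rm lo}\big)\tag{13}$$
is therefore unbiased, with variance at most $\sigma^2/T$.

Let $\hat\theta_T$ be the smallest $a\in[1,2]$ such that
$$|a-\bar\theta_T|\le\rho/16\quad\text{and}\quad|s^T(a)-0.9|\le\rho/10.$$
If there is no such $a$, let $\hat\theta_T=1$. This is well defined and measurable, because replays depend continuously on $a$ and on the published vectors.

Put $t_0=\lceil\sqrt T\rceil$. Since $\alpha\le1/2$, we have $Q_T\to\infty$ and $Q_T-Q_{t_0}\ge(1/2-o(1))Q_T$. For large $T$, divide $\{t_0,\dots,T-1\}$ greedily into consecutive blocks with $\sigma^2\sum_j\eta_j^2\in[1,2]$, discarding an incomplete last block. Group the blocks into disjoint consecutive pairs. For large $T$ there are at least $\sigma^2Q_T/10$ pairs.

The increments $\Xi$ over the blocks are independent centered Gaussians with variance at least 4. Call a pair *successful* if its first increment is at least $1$ and its second is at most $-1$. Each pair is successful with probability at least $0.3^2$. By Chebyshev's inequality and Lemma 6, the following hold with probability tending to 1 uniformly:

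- at least $\sigma^2Q_T/200$ pairs are successful;
- every time in $[t_0,T]$ is settled;
- $|\bar\theta_T-\theta|\le\rho/16$.

On this event, $\theta$ satisfies both conditions defining $\hat\theta_T$. So $\hat\theta_T$ satisfies them too, and
$$|\hat\theta_T-\theta|\le\rho/8,\qquad|s^T(\hat\theta_T)-s^T(\theta)|\le0.2\rho.$$
If $\hat\theta_T\ne\theta$, apply Lemma 5 with $\{a,b\}=\{\theta,\hat\theta_T\}$. Part 3 forces $m_T<\rho$. Since $m_{t_0}\ge\omega$, parts 1 and 2 give
$$\rho>m_T\ge\Lambda^{\sigma^2Q_T/200}\,\frac{|\hat\theta_T-\theta|}4.$$
As $4\rho<1$, the theorem holds with $\kappa=(\ln\Lambda)/200$. $\blacksquare$

### D. Consequences for privacy

**Corollary 1.** *The privacy horizon:* Fix $\epsilon>0$, $\delta\in(0,1)$, $\alpha$, $\gamma$ and $\sigma$, and let $c\to0$. The lower bounds below hold in every game satisfying Assumptions 1–3, and the upper bounds hold in the four-edge game.

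1. If $\alpha<1/2$, then $T^*(c)$ is $\Omega((\log1/c)^{1/(1-2\alpha)})$ and $O((\log1/c)^{1/(1-2\alpha)})$.
2. If $\alpha=1/2$, then $T^*(c)$ is $\Omega(c^{-1/(1/2+C\gamma^2(1+\sigma^2))})$ and $O(c^{-1/\max(1/2,\,\kappa\gamma^2\sigma^2)})$.
3. If $\alpha>1/2$, then $T^*(c)$ is $\Omega(c^{-2})$ and $O(c^{-2})$.

*Proof.* In the three cases, $Q_T$ is respectively $\Theta(T^{1-2\alpha})$, $\gamma^2\ln T+O(1)$, and $O(1)$. The lower bounds follow from Theorem 1.

For the upper bounds, test $\theta=1$ against $\theta=1+c$ by comparing an estimator with $1+c/2$. With the estimator (13), both error probabilities are at most $4\sigma^2/(c^2T)$. This gives $O(c^{-2})$ for every $\alpha$. With $\hat\theta_T$ and $\alpha\le1/2$, both error probabilities tend to zero when $T$ is the first integer with $e^{-\kappa\sigma^2Q_T}\le c/3$. This gives the remaining bounds. $\blacksquare$

To compare with [1, Theorem 2], take $\delta_t=T^{-2}$ and truncation parameter $a=2\sigma\sqrt{\ln T}$ there. That theorem then asserts privacy with $\epsilon=O(cT\log T)$ and $\delta=O(e^\epsilon/T)$, and hence $T^*(c)=\Omega(1/(c\log(1/c)))$. Corollary 1 contradicts this for every $\alpha<1/2$, and for $\alpha=1/2$ when $\kappa\gamma^2\sigma^2>1$. The gap in its proof is that the sensitivity bound [1, Theorem 1] holds the state $x^t$ fixed, whereas adaptive composition only permits fixing the published vectors.

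**Corollary 2.** *More noise can give less privacy:* In the four-edge game, fix $\alpha\le1/2$, $\gamma>0$ and $\sigma_1>0$. For every sufficiently large $\sigma_2$, there is a sequence $c_T\to0$ such that
$$\mathrm{TV}(P_1^T,P_{1+c_T}^T)\longrightarrow\begin{cases}0&\text{if }\sigma=\sigma_1,\\1&\text{if }\sigma=\sigma_2.\end{cases}$$

*Proof.* Suppose $\kappa\sigma_2^2>C(1+\sigma_1^2)+1/(2\gamma^2)$, and put $c_T=3e^{-\kappa\sigma_2^2Q_T}$. The second limit follows from Theorem 2. Since $Q_T\ge\gamma^2\ln T$, we have $c_T\sqrt T\,e^{C(1+\sigma_1^2)Q_T}\to0$. The first limit then follows from Theorem 1. $\blacksquare$

This is consistent with the invariance of privacy under post-processing, because the populations react to the additional noise.

Finally, keeping the initial state secret does not restore the theorem of [1]. Suppose $x^1$ is hidden and random, possibly dependent on $\theta$, and independent of $Z^1,Z^2,\dots$. This includes the case of an unpublished round 0. The observable event $\mathcal E=\{h_1^1,h_2^1\ge3/\gamma\}$ has probability at least some $p=p(\gamma,\sigma)>0$.

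On $\mathcal E$, the optimality conditions force $x^2(a)=(0,0)$ for every $a$ and every $x^1$. So $\hat\theta_T$ can be computed there without knowing $x^1$. Take $T$ as in the proof of Corollary 1. By the uniformity in Theorem 2, the event $\mathcal E\cap\{\hat\theta_T<1+c/2\}$ has probability at least $p-o(1)$ under $\theta=1$, and $o(1)$ under $\theta=1+c$. The upper bounds of Corollary 1 therefore persist for every $\delta<p$.

## VII. Conclusion

We studied how long noisy travel times conceal the demand of populations that learn by mirror descent. Under Assumptions 1–3, the worst case is governed by the accumulated noise $\sigma^2\sum_t\eta_t^2$. When this sum is finite, the horizon claimed in [1] improves to order $c^{-2}$, and no further. When it diverges, the noise can amplify the dependence of the hidden state on the demand, and for $\alpha<1/2$ the horizon can be polylogarithmic.

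These are asymptotic, worst-case statements. The constant $\kappa$ is small, and the mirror map in the example was designed for the purpose. We do not claim that Euclidean or entropic updates behave in this way. We have also not determined the sharp horizon for populations with different decay exponents, or for mirror maps that are only $C^1$.
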